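# Recover to Risk Less: The Sample Cost of Tail Risk in Recoverable MDPs with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse agent that plans with a learned model must guard against events missing from its data. For CVaR at level $\alpha$, worst-case sample bounds therefore grow like $1/\alpha$. We determine how far the ability to *recover* from such events lowers this cost. We study tabular MDPs with unknown stochastic dynamics, horizon $T$, costs in $[0,1]$, at most $\Gamma$ outcomes per state–action pair, and $n$ simulator samples per pair, under any coherent risk measure with a continuous distortion.

If the diameter is at most $D$, where $2\le D\le T$, a planner that does not know $D$ has excess risk at most $(1+\gamma)H+\tilde O(\gamma^{-1}T\sqrt{D\Gamma/n})$ for all $\gamma\in(0,1]$. Here $H$ is the risk of *one* geometric delay of mean $D$, capped at $T$. For bounded $\Gamma$ and polynomially many actions, both terms are necessary, up to logarithmic factors and an additive $O(D\log n)$. Hence risk aversion has the risk-neutral sample complexity, up to logarithms, once the tolerance is a constant factor above $H$.

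Without a diameter bound, we bound the excess risk through the cost of restoring a return distribution after a rare outcome. If only optimal CVaR *values* can be restored, surprises compound: as $\alpha\to0$ at fixed problem size, $k$ surprises cost exactly $k(k+1)/2$ recoveries instead of $k$.

## 1. Introduction

Nobody rehearses every accident. A driver who has never missed a particular exit can still promise to arrive on time, because a missed exit costs only a detour. Caution requires knowing what can go wrong, or knowing that it can be put right.

*MuZero* showed that an agent can plan with a model learned from experience (Schrittwieser et al., 2020). *RiskZero* (Yassin & Wen, 2026) carries this idea to static risk measures by planning with learned return distributions. Its guarantees assume deterministic dynamics and accurate estimates, and its authors name stochastic dynamics and estimation error as open directions. Together these raise a basic question: *how much data does a model of stochastic dynamics need before plans made with it are safe in the tail?*

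The known answer is discouraging. For conditional value-at-risk (CVaR) at level $\alpha$, the worst-case amount of data scales with $1/\alpha$ (Wang et al., 2023; Chen, 2026). A single transition of probability about $\alpha$ can ruin an episode, and the learner must see it to avoid it. Yet in navigation, inventory or queueing problems, most mishaps can be undone. Using this fact is delicate, because the learner knows neither where an unseen transition leads nor whether the way back hides another one.

We answer the question for recoverable MDPs with simulator access. We show that ❶ in a communicating MDP, every continuous coherent distortion risk can be optimized up to the usual statistical error plus the risk of one recovery, and that ❷ both terms are essentially necessary when branching is bounded. For CVaR this gives ❸ a sharp threshold near tolerance $D\log(1/\alpha)$, with the exact exponent of $1/\alpha$ below it. For MDPs that need not communicate, we ❹ give a replanning rule whose loss is governed by the distribution of the recovery cost. Finally, we ❺ prove that recoverability of values is strictly weaker than recoverability of distributions, and compute the gap exactly in the small-$\alpha$ limit.

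## 2. Preliminaries

**Interaction Model.** An MDP has a finite state space $\mathcal X$, $m$ state–action pairs, a horizon $T$ and an initial state $x_0$. The pair $(x,a)$ produces an *outcome* $o=(c,y)$, consisting of a cost $c\in[0,1]$ and a next state $y$. Its law $P(\cdot\mid x,a)$ has at most $\Gamma$ atoms. Policies may randomize and use the whole history, including realized costs. We write $Z^\pi$ for the total cost.

Let $\mathcal Z_t(x)$ be the set of achievable laws of the remaining cost from $x$ at time $t$, and $\mathcal Z_t(x,a)$ the same set with first action $a$. Both are compact polytopes.

**Measuring Risk.** A *distortion* is a continuous, concave, nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The risk of a bounded cost $Y\ge0$ is
$$\rho(Y)=\int_0^\infty g(\mathbb P(Y>z))\,dz .$$
With rewards $1-c$, the objective of *RiskZero* equals $T-\rho(Z^\pi)$.

We use these standard facts. The functional $\rho$ respects stochastic order, commutes with adding constants, and is positively homogeneous and subadditive. Also, $\rho(Y)\ge\mathbb E[g'(U)Y]$ for every uniform $U$, with equality when $Y$ is a nonincreasing function of $U$. The choice $g(u)=\min\{u/\alpha,1\}$ gives
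$$\mathrm{CVaR}_\alpha(Y)=\min_z\{z+\mathbb E(Y-z)_+/\alpha\},$$
with a minimizer $z\ge0$ satisfying $\mathbb P(Y>z)\le\alpha$ (Rockafellar & Uryasev, 2000).

**Learning a Model.** A learner knows the states, the actions, $T$, $\Gamma$ and $g$, but not the supports of $P$. It receives $n$ independent outcomes from each pair, with empirical laws $\hat P$, and returns a policy $\pi$. Its *excess risk* is $\rho(Z^\pi)-\rho^*$, where $\rho^*=\min_{\pi'}\rho(Z^{\pi'})$. For a failure probability $\delta$, put $L=\log(2m\Gamma/\delta)$. The *minimax excess risk* of a class is the infimum of the tolerances that one learner meets with probability $2/3$ on every member.

**Diameter.** An MDP has diameter at most $D$ if, ignoring the horizon, every state can be reached from every other in at most $D$ expected steps (Jaksch et al., 2010). For $D\ge2$, let
$$\kappa=1/\log\tfrac{D}{D-1}\in(D-1,D).$$
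Let $G$ be geometric on $\{1,2,\dots\}$ with mean $D$, so that $\mathbb P(G>t)=e^{-t/\kappa}$ for integers $t\ge0$. The *risk of one recovery* is
$$H=\rho(\min\{T,G\})=\sum_{t=0}^{T-1}g(e^{-t/\kappa}). \tag{1}$$
For CVaR, $\min\{T,\kappa\log(1/\alpha)\}\le H\le\kappa\log(1/\alpha)+D+1$.

**Recoverability.** For finite measures on $[0,\infty)$, write $\mu\preceq\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all nonnegative nondecreasing $f$. Sums and convolutions preserve this order. We write $\delta_c$ for the point mass at $c$.

Let $R$ be a probability law on $[0,\infty)$. An outcome $(c,y)$ of $(x,a)$ is **$R$-recoverable** if, at every time $t<T$ at which $x$ is reachable,
$$\text{each }\mu\in\mathcal Z_t(x,a)\text{ admits some }\mu'\in\mathcal Z_{t+1}(y)\text{ with }\delta_c*\mu'\preceq\mu*R. \tag{2}$$
In words, whatever was achievable before the step is still achievable afterwards, at an extra cost drawn from $R$. An MDP is $R$-recoverable if all its outcomes of positive probability are.

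Deterministic dynamics, as in *RiskZero*, are $\delta_1$-recoverable: continue as though a fresh sample of the cost had been observed.

## 3. The Price of Unseen Transitions

We start with communicating MDPs. The two planners named in this section are described in Sec. 4.

> **Theorem 3.1** (One recovery suffices). *Suppose the diameter is at most $D$, with $2\le D\le T$. With probability at least $1-\delta$, for every distortion and every $\gamma\in(0,1]$, the planner* Guard *has excess risk at most*
> $$(1+\gamma)H+\frac{700\,T}{\gamma}\sqrt{\frac{D\Gamma L}{n}}.$$
> *The planner uses neither $D$ nor $\gamma$.*

A proof is in App. B. The statistical term does not involve $g$, and for CVaR the first term is bounded independently of $T$. Ignoring risk gives no such guarantee. With one state, and a choice between a fair $0/1$ cost and a sure cost $1/2+1/T$, the risk-neutral policy has excess CVaR of order $\sqrt T$ at any fixed $\alpha<1$.

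> **Theorem 3.2** (Both terms are needed). *Let $2\le D\le T$, $n\ge D$ and $\xi\in(0,1]$. For every distortion and learner, there is a two-state MDP with diameter $D$, $\Gamma=2$ and $\lceil11T^3/\xi^2\rceil+2$ pairs on which, with probability at least $1/2$, the excess risk is at least*
> $$\max\Big\{H-\kappa\log(n+1)-1,\ \frac{T}{16}\sqrt{\frac Dn}\Big\}-\xi .$$

See App. C. In particular, the coefficient of $H$ cannot be reduced below one.

**A Sharp Threshold.** Fix $\Gamma\ge2$, $2\le D\le T$ and $m\ge12T^3$. Let $n^*(\varepsilon)$ be the least $n$ at which some learner has excess risk at most $\varepsilon$, with probability $2/3$, on all MDPs with diameter at most $D$ and at most $m$ pairs.

> **Corollary 3.1.** *(a) For any distortion and $\gamma\in(0,1]$, if $(1+2\gamma)H\le\varepsilon\le T/64$, then*
> $$\frac{DT^2}{1024\,\varepsilon^2}\le n^*(\varepsilon)\le O\Big(\frac{\Gamma\log(m\Gamma)}{\gamma^4}\cdot\frac{DT^2}{\varepsilon^2}\Big).$$
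> *(b) For $\mathrm{CVaR}_\alpha$, fix $D$, $\Gamma$ and $s\in(0,1)$. Let $\alpha\to0$ with $T\ge\kappa\log(1/\alpha)$ and $m=\alpha^{-o(1)}$. Then*
> $$n^*\big(s\kappa\log(1/\alpha)\big)=\alpha^{-(1-s)+o(1)}.$$

The exponent of $1/\alpha$ falls linearly to zero as the tolerance approaches $\kappa\log(1/\alpha)$. Beyond that point, the rate is the one for the mean.

**Beyond Communication.** Many planning problems never revisit a state. For them we use (2). Let $R_1,R_2,\dots$ be independent with law $R$, and let $N$ be independent of them with $\mathbb P(N\ge j)=\lambda^j$. Define
$$\Lambda(R,\lambda,T)=\rho\big(\min\{T,R_1+\dots+R_N\}\big).$$
A law on $\{1,2,\dots\}$ is *new better than used* if $\mathbb P(R_1>i+j)\le\mathbb P(R_1>i)\,\mathbb P(R_1>j)$ for all integers $i,j\ge0$. Constants and geometric laws are examples.

> **Theorem 3.3** (General recovery costs). *Fix a distortion, a law $R$ and $\xi\in(0,1]$. Put $p_0=1600LT^4/(\xi^2n)$ and $\lambda=30\Gamma Tp_0$.*
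>
> *(a) Suppose $\lambda\le\xi/T$, and every outcome with probability in $(0,p_0]$ is $R$-recoverable. With probability at least $1-\delta$, the planner* Restore*, given $R$, has excess risk at most $\Lambda(R,\lambda,T)+\xi$.*
>
> *(b) Suppose $R$ is new better than used. For every learner, there is an $R$-recoverable MDP with $\Gamma=2$ and $O(T^3/\xi^2)$ pairs on which, with probability at least $1/2$, the excess risk is at least $\Lambda(R,\frac1{n+1},\lfloor T/2\rfloor)-\xi$.*

Proofs are in Apps. C and D. Apart from $\xi$, the two bounds differ only in the cap and in a rescaling of $n$ that depends on neither $g$ nor $R$. Part (a) permits irreversible disasters, provided they are frequent enough to be learned.

**Values versus Distributions.** Condition (2) concerns whole distributions. One might hope that preserving optimal values is enough. Let $v_t(\cdot\,;\beta)$ be the optimal $\mathrm{CVaR}_\beta$ of the remaining cost. Call an MDP **$B$-recoverable in value** if
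$$c+v_{t+1}(y;\beta)\le v_t(x,a;\beta)+B \tag{3}$$
for every reachable $(t,x)$, action $a$, possible outcome $(c,y)$ and level $\beta\in(0,1]$. Every $\delta_B$-recoverable MDP satisfies (3).

> **Theorem 3.4** (Surprises compound). *Fix $B\in(0,1]$, $\Gamma\ge2$, an integer $k\ge1$ and $s\in(\frac1{k+1},\frac1k)$. Fix $T$ and $m$ sufficiently large in terms of $s$. Let $\alpha\to0$ with $n=\lceil\alpha^{-s}\rceil$. Among MDPs with at most $m$ pairs, the minimax excess $\mathrm{CVaR}_\alpha$ converges to*
> - *$Bk$ over those that are $\delta_B$-recoverable;*
> - *$Bk(k+1)/2$ over those that are $B$-recoverable in value.*

See App. E. Here $k$ is the number of unseen events whose joint probability can still exceed $\alpha$. Under (3), each surprise can force the agent to pay in advance for all the remaining ones.

## 4. Planning with the Learned Model

**Guard.** Let $h(P,Q)^2=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ and $r=\sqrt{\Gamma L/n}$. Let $\mathcal U(x,a)$ contain all finitely supported outcome laws $Q$ with $h(Q,\hat P(\cdot\mid x,a))\le r$. For a nondecreasing $f:[0,T]\to\mathbb R$, set $V^f_T(x,b)=f(b)$ and
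$$V^f_t(x,b)=\min_a\max_{Q\in\mathcal U(x,a)}\mathbb E_{(c,y)\sim Q}\,V^f_{t+1}(y,b+c), \tag{4}$$
where $b$ is the cost so far. The maximum exists because $V^f$ is nondecreasing in $b$, so unobserved outcomes may be assigned cost one. Define
$$\mathrm{pen}(f)=\sup_Y\{\rho(Y)-\mathbb Ef(Y)\},$$
where $Y$ ranges over finitely supported variables in $[0,T]$. *Guard* picks $f$ minimizing $V_0^f(x_0,0)+\mathrm{pen}(f)$ to within $T/\sqrt n$, and acts greedily in (4).

**Restore.** Without communication, pessimism about arbitrary destinations is too costly. *Restore* instead replans when it is surprised.

Call an outcome *familiar* if $\hat P(o\mid x,a)\ge p_0/4$, and a *surprise* otherwise. Put $\eta=\xi/(4T^2)$ and $q=\Gamma p_0$. Let $\check P=(1-\eta/5)^2\hat P$ on familiar outcomes and $\check P=0$ elsewhere. Write $\check\mu^\pi$ for the sub-probability law of the remaining cost of $\pi$ under $\check P$. Define
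$$\mathsf G=\sum_{j\ge0}q^jR^{*j},\qquad \mathsf K=e^{\eta T}\,\mathsf G^{*T}.$$

1. Start with a policy $\hat\pi$ minimizing the risk of $\check\mu^\pi$, with the missing mass placed at zero.
2. Follow the current policy while outcomes are familiar.
3. Suppose action $a$ yields a surprise $(c,y)$. Let $\pi|a$ denote the current policy from just before this step, with first action $a$. Switch to any policy $\pi'$ from $y$ such that
$$\delta_c*\check\mu^{\pi'}\preceq\check\mu^{\pi|a}*\mathsf K*R. \tag{5}$$
If there is none, act arbitrarily.

Condition (5) involves only the learned model and $R$. If $R$ is merely known to belong to a stochastically increasing sequence of laws, use the first member for which (5) is feasible. The chosen policy then also satisfies (5) for the true $R$, so Theorem 3.3(a) still holds.

## 5. Related Work

***Static risk.*** Bastani et al. (2022) gave regret bounds for static risk objectives. Wang et al. (2023) proved that minimax CVaR regret over $K$ episodes is at least of order $\sqrt{mK/\alpha}$ for normalized returns, and matched this under a continuity assumption. Chen (2026) removed that assumption for the leading term. Chávez & Li (2026) study the sample complexity of general static risk measures. Our results are consistent with the worst-case bounds, and identify the tolerance at which the factor $1/\alpha$ disappears. Nested risk, studied by Du et al. (2023) and Mortensen & Talebi (2026), is a different objective.

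***Communicating MDPs.*** The diameter and the two-state hard instance come from Jaksch et al. (2010). Zurek & Chen (2024) obtain optimal risk-neutral average-reward rates, with no dependence on $\Gamma$ and with the bias span in place of $D$. *Guard* combines robust dynamic programming (Iyengar, 2005) with the standard reduction of spectral risk to expected disutility (Bäuerle & Glauner, 2021). Our contribution there is the analysis.

***Recovery and replanning.*** Value-based recoverability limits compounding error in imitation learning (Ross et al., 2011). Planning for a bounded number of deviations appears in Mannor et al. (2012), and replanning after unmodeled outcomes in Yoon et al. (2007) and Pineda & Zilberstein (2014). *Restore* builds on these ideas. To our knowledge, the distributional rule (5) and the resulting sample bounds are new.

## 6. Conclusion

A learned model can support tail guarantees far below the frequency of anything in its data, provided rare outcomes are recoverable. In communicating MDPs, the price is the risk of one recovery. In general, it depends on whether recovery restores distributions or only values.

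**Limitations and Future Work.** Our results are statistical. They assume tabular simulator access, and we claim no efficient implementation. We do not know whether the factor $\Gamma$ in Theorem 3.1 is needed. The polynomial factors in Theorem 3.3 are not optimized, and Theorem 3.4 is asymptotic. Implementing (5) within a learned tree search is a natural next step.

## Outline of Appendix

App. A collects supporting lemmas, and App. B proves Theorem 3.1. App. C proves the lower bounds in Theorems 3.2 and 3.3. App. D analyzes *Restore* and derives Corollary 3.1. App. E proves Theorem 3.4.

## A. Supporting Lemmas

**Lemma A.1.** *With probability at least $1-\delta$, all pairs and outcomes satisfy $|\sqrt{\hat P(o\mid x,a)}-\sqrt{P(o\mid x,a)}|\le\sqrt{L/n}$.*

*Proof.* Apply the Chernoff bound to both tails of each of the at most $m\Gamma$ atoms, using $\mathrm{kl}(u,p)\ge(\sqrt u-\sqrt p)^2$. ∎

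All upper bounds are proved on this event. It gives $h(P,\hat P)\le r$ for every pair. It also gives
$$\check P\le P\le e^\eta\check P\ \text{ on familiar outcomes},\qquad P\le p_0\ \text{ on surprises}. \tag{6}$$
Indeed, a familiar outcome has $\sqrt{L/n}\le(\eta/5)\sqrt{\hat P}$, and $\big(\frac{1+\eta/5}{1-\eta/5}\big)^2\le e^\eta$. A surprise has $\sqrt P\le\sqrt{p_0}/2+\sqrt{L/n}\le\sqrt{p_0}$. Each step is therefore a surprise with probability at most $q$.

The next lemma shows that travel times tolerate Hellinger errors of order $1/\sqrt D$.

**Lemma A.2.** *Suppose the diameter is at most $D$. Follow a stationary policy minimizing the expected hitting time $\tau$ of a target under $P$. Let each outcome instead be drawn from a history-dependent law $Q$ with $h(Q,P)\le\zeta/\sqrt D$, where $0\le\zeta<1/4$. With $D'=D/(1-4\zeta)$,*
$$\mathbb E(\tau-t)_+\le D'(1-1/D')^t\qquad(t=0,1,\dots).$$
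*Consequently $\mathbb Ee^{\theta\tau}\le1/(1-D'(1-e^{-\theta}))$ whenever $\theta\ge0$ and the denominator is positive.*

*Proof.* For a function $\phi$ with values in $[0,D]$, center $\phi$ under $P$ and write
$$Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P).$$
Cauchy–Schwarz gives $\mathbb E_Q\phi-\mathbb E_P\phi\le h^2D+2h\,\mathrm{sd}_P(\phi)$, where $h=h(Q,P)$.

Let $d(x)\le D$ be the optimal expected hitting time under $P$. Put $\varphi(u)=u-\zeta u^2/(2D)$, whose slope on $[0,D]$ lies in $[1-\zeta,1]$. Away from the target, the next value $d(y)$ has $P$-mean $d(x)-1$ and some variance $\sigma^2$. Hence
$$\mathbb E_Q\varphi(d(y))\le\varphi(d(x)-1)-\frac{\zeta\sigma^2}{2D}+\zeta^2+\frac{2\zeta\sigma}{\sqrt D}\le\varphi(d(x))-(1-4\zeta),$$
using $2\sigma/\sqrt D\le\sigma^2/(2D)+2$. By optional stopping, the expected remaining time is at most $D'$ after every history.

Thus $u_t=\mathbb E(\tau-t)_+$ satisfies $u_0\le D'$ and $u_t\le D'\,\mathbb P(\tau>t)=D'(u_t-u_{t+1})$. This proves the first claim, which is an equality for a geometric variable of mean $D'$. The second follows because $e^{\theta\tau}-1$ is a nonnegative combination of the functions $(\tau-t)_+$. ∎

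**Lemma A.3.** *Let $Y\ge0$ be finitely supported with maximum $\bar y$. There is a continuous nondecreasing $f$ on $[0,\bar y]$ such that $\rho(Y')-\mathbb Ef(Y')\le\rho(Y)-\mathbb Ef(Y)$ for every $Y'$ with values in $[0,\bar y]$.*

*Proof.* For $z<\bar y$, let $w(z)\in[0,\infty)$ be the left derivative of $g$ at $\mathbb P(Y>z)>0$. Concavity gives
$$g(\mathbb P(Y'>z))-g(\mathbb P(Y>z))\le w(z)\,[\mathbb P(Y'>z)-\mathbb P(Y>z)].$$
Integrate over $z$ and take $f(y)=\int_0^yw$. ∎

## B. Proof of Theorem 3.1

**Proof Sketch.** Against the adversary in (4), an informed agent can imitate an optimal episode of the true MDP, traveling back whenever the two diverge. Checking for divergence once every $D$ steps produces the factor $\sqrt D$. The total delay has nearly the exponential tail of a single trip.

*Proof.* Since $P(\cdot\mid x,a)\in\mathcal U(x,a)$, the greedy policy for any $f$ has $\mathbb Ef(Z)\le V_0^f(x_0,0)$. Its risk is therefore at most $V_0^f(x_0,0)+\mathrm{pen}(f)$. It suffices to exhibit one good $f$.

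Let $\ell=\lceil D\rceil$ and $\zeta=2r\sqrt\ell\le2.5\sqrt{D\Gamma L/n}$. We may assume $\zeta\le\gamma/32$, since otherwise the claimed bound exceeds $T$. Let $\pi^*$ be optimal in the true MDP, with total cost $Z^*$.

**Step 1: Imitating the optimum.** Fix any adversary that selects laws from $\mathcal U$ as a function of the history and action. Extend it beyond time $T$ by using $P$. Each selected law is within Hellinger distance $2r$ of the true one.

We construct a randomized policy that knows $P$ and this adversary. It maintains a virtual episode of $\pi^*$, divided into at most $2T/D$ blocks of at most $\ell$ steps. At the start of each block, the real and virtual states agree. The policy plays $\pi^*$ for one block, appending the real outcomes to the virtual history.

Compare the law of this real block with the law it would have under $P$. At each step the affinity $\sum_o\sqrt{P(o)Q(o)}$ is at least $1-2r^2$. The affinity of the two block laws is therefore at least $(1-2r^2)^\ell\ge1-2\ell r^2$, and their total variation distance is at most $\zeta$.

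Draw the virtual block from a maximal coupling, given the real block. If the blocks differ, keep the virtual one in the virtual history and travel to its last state as in Lemma A.2. That lemma applies because $2r\le\zeta/\sqrt D$.

The virtual episode has exactly the law of $\pi^*$ under $P$. The real run lasts at least $T$ steps, and the cost $Z$ of its first $T$ steps satisfies
$$Z\le Z^*+\min\{T,W\},\qquad W=\sum_{\text{mismatched blocks}}(\ell+\text{travel time}). \tag{7}$$

**Step 2: The total delay.** Put $\theta=1/((1+\gamma)\kappa)$. Since $e^{-1/\kappa}=1-1/D\ge1/2$ and $1/\kappa-\theta\ge\gamma/(2D)$,
$$1-e^{-\theta}\le\tfrac1D-e^{-1/\kappa}(1/\kappa-\theta)\le\tfrac1D(1-\gamma/4).$$
As $4\zeta\le\gamma/8$, Lemma A.2 bounds the conditional exponential moment of each trip by $8/\gamma$. Also $e^{\theta\ell}\le(1-1/D)^{-(D+1)}\le8$.

Each block thus contributes a conditional factor of at most $1+64\zeta/\gamma$ to $\mathbb Ee^{\theta W}$. Hence
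$$\theta^{-1}\log\mathbb Ee^{\theta W}\le2D\cdot\frac{2T}{D}\cdot\frac{64\zeta}{\gamma}=\frac{256T\zeta}{\gamma}=:w_0 .$$
By Markov's inequality, $W$ is stochastically dominated by $w_0+(1+\gamma)\kappa E$, with $E$ standard exponential. Since $\lceil\kappa E\rceil$ has the law of $G$, the variable $\min\{T,W\}$ is dominated by
$$W^*=\min\{T,w_0+(1+\gamma)G\},\qquad\text{and}\qquad\rho(W^*)\le w_0+(1+\gamma)H.$$

**Step 3: Choosing $f$.** The laws of $Z^*$ and $W^*$ do not depend on the adversary. Apply Lemma A.3 to them, obtaining $f_1$ and $f_2$. The domain of $f_2$ is $[0,T]$. Define the nondecreasing function
$$f(z)=\min\{f_1(z_1)+f_2(z_2):z_1+z_2\ge z\}.$$
Split any $Y$ according to this minimum. Subadditivity and Lemma A.3 give
$$\mathrm{pen}(f)\le\rho^*-\mathbb Ef_1(Z^*)+\rho(W^*)-\mathbb Ef_2(W^*).$$
The maximizing adversary in (4) forces $\mathbb Ef(Z)\ge V_0^f(x_0,0)$ against every policy. Playing the policy of Step 1 against it and using (7) gives
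$$V_0^f(x_0,0)\le\mathbb Ef_1(Z^*)+\mathbb Ef_2(W^*).$$
Adding the last two inequalities, *Guard* has excess risk at most $(1+\gamma)H+w_0+T/\sqrt n$, which is within the stated bound. ∎

## C. Proofs of Theorems 3.2 and 3.3(b)

Both proofs use a *hub MDP*. The episode starts at a hub. A step there costs zero and starts a detour with a probability set by the action. A detour has length drawn from $R$, costs one per step, and returns to the hub. Its states record its age, and a single state suffices when $R$ is geometric.

The hub has $A=\lceil11T^3/\xi^2\rceil$ ordinary actions and one extra action that always starts a detour. Let $J(p)$ be the risk when every hub step has detour probability $p$.

**Lemma C.1.** *Let $0\le p<p'<1$ satisfy $(p'-p)^2\le p'(1-p')/n$. In instance $\sigma\in[A]$, give action $\sigma$ probability $p$ and the other ordinary actions probability $p'$. For every learner, on some instance, the excess risk is at least $J(p')-J(p)-\xi$ with probability at least $1/2$.*

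*Proof.* In the *null instance*, all ordinary actions have probability $p'$. Attach a uniform variable and a detour length to the $i$th hub step, and use the same ones in all instances. Let $Y$ be the cost when every hub step uses $p'$.

Fix a policy. Its cost in the null instance is at least $Y$, because extra detours only reduce the number of hub steps. Let $E_\sigma$ be the event that its null run plays $\sigma$. Outside $E_\sigma$ the null run and the run in instance $\sigma$ agree, so $Z_\sigma\ge Y-T\mathbf 1_{E_\sigma}$.

Choose a uniform $U$ with $\mathbb E[g'(U)Y]=J(p')$, and put $e_\sigma=\mathbb E[g'(U)\mathbf 1_{E_\sigma}]\in[0,1]$. Then
$$\rho(Z_\sigma)\ge J(p')-Te_\sigma,\qquad\sum_\sigma e_\sigma\le T.$$

Now let the policy depend on the data. The likelihood ratio of the data under $\sigma$ to the null has second moment at most $(1+1/n)^n\le e$. By Cauchy–Schwarz,
$$\frac1A\sum_\sigma\mathbb E_\sigma e_\sigma\le\Big(\frac eA\sum_\sigma\mathbb E_{\rm null}\,e_\sigma^2\Big)^{1/2}\le\sqrt{eT/A}\le\frac{\xi}{2T}.$$
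Markov's inequality and $\rho^*\le J(p)$ finish the proof. ∎

*Proof of Theorem 3.2.* Take geometric detours of mean $D$. The extra action makes the diameter $D$.

For the first term, use $p=0$ and $p'=1/(n+1)$, and let $j=\lceil\kappa\log(n+1)\rceil$. A detour at the first step gives
$$J(p')\ge\sum_{t=0}^{T-2}g(p'e^{-t/\kappa})\ge\sum_{t=0}^{T-2}g(e^{-(t+j)/\kappa})\ge H-j,$$
while $J(0)=0$.

For the second term, risk is at least the mean, so
$$J(1/D)\ge\sum_{t=0}^{T-1}\tfrac12\big(1-(1-2/D)^t\big)\ge T/4.$$
Put $I=\lceil\sqrt{8n/D}\rceil\le4\sqrt{n/D}$ and $p_{(i)}=i^2/(I^2D)$ for $0\le i\le I$. Consecutive values satisfy the hypothesis of Lemma C.1, because
$$\frac{(p_{(i+1)}-p_{(i)})^2}{p_{(i+1)}(1-p_{(i+1)})}\le\frac{8}{I^2D}\le\frac1n .$$
Some consecutive pair has a gap in $J$ of at least $T/(4I)\ge\frac T{16}\sqrt{D/n}$. ∎

*Proof of Theorem 3.3(b).* Cap the detour lengths at $T$, and again take $p=0$ and $p'=1/(n+1)$. From any state, the remaining detour length is stochastically at most $R$. After it, action $\sigma$ incurs no further cost. The cost of each step is determined by its state, so (2) holds.

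Under $p'$, let $N$ count the initial consecutive hub steps that start detours. Then $\mathbb P(N\ge j)=(p')^j$, and the total cost is at least $\min\{\lfloor T/2\rfloor,R_1+\dots+R_N\}$. Apply Lemma C.1. ∎

## D. Proofs of Theorem 3.3(a) and Corollary 3.1

Recoverability is a property of the true MDP, whereas (5) concerns the learned one. The next lemma connects them.

**Lemma D.1.** *For every reachable $(t,x)$ and every policy $\pi$ from there, some $\mu\in\mathcal Z_t(x)$ satisfies*
$$\mu\preceq e^{\eta(T-t)}\,\check\mu^\pi*\mathsf G^{*(T-t)}.$$
*If $\pi$ starts with action $a$, we may take $\mu\in\mathcal Z_t(x,a)$.*

*Proof.* Use backward induction, the case $t=T$ being trivial. By mixing over the first action, it suffices to treat a policy that starts with $a$.

After each familiar outcome, use the continuation supplied by the induction hypothesis. By (6), these outcomes contribute a measure
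$$\nu\preceq e^{\eta(T-t)}\,\check\mu^\pi*\mathsf G^{*(T-t-1)}.$$
Complete the policy arbitrarily after surprises, obtaining $\mu_0\in\mathcal Z_t(x,a)$. Given $\mu_i$, define $\mu_{i+1}$ by using, after each surprise, the continuation that (2) supplies for $\mu_i$. Then
$$\mu_{i+1}\preceq\nu+q\,\mu_i*R,\qquad\text{so}\qquad\mu_i\preceq\nu*\mathsf G+q^i\mu_0*R^{*i}.$$
The last term has mass $q^i\to0$. Any limit point in the compact set $\mathcal Z_t(x,a)$ has the required property. ∎

*Proof of Theorem 3.3(a).* **Replanning is feasible.** Lemma D.1 gives $\mu\in\mathcal Z_t(x,a)$ with $\mu\preceq\check\mu^{\pi|a}*\mathsf K$. By (2), some policy $\pi'$ from $y$ has a true law $\mu'$ with $\delta_c*\mu'\preceq\mu*R$. Since $\check\mu^{\pi'}\le\mu'$, this policy satisfies (5).

**The executed law.** Let $\bar\mu^\pi$ be the true law of the remaining cost when *Restore* holds policy $\pi$ at time $t$. Put $\mathsf J=e^\eta\delta_0+q\,\mathsf K*R$. We claim that
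$$\bar\mu^\pi\preceq\check\mu^\pi*\mathsf J^{*(T-t)}. \tag{8}$$
Use backward induction and condition on the first action $a$. By (6), familiar outcomes contribute at most $e^\eta\check\mu^{\pi|a}*\mathsf J^{*(T-t-1)}$. By (5), surprises contribute at most $q\,\check\mu^{\pi|a}*\mathsf K*R*\mathsf J^{*(T-t-1)}$. Adding these proves (8).

**Counting recoveries.** We have $\mathsf J^{*T}=\sum_jw_jR^{*j}$, where the coefficients $w_j\ge0$ have generating function
$$w(u)=\big(e^\eta+qu\,e^{\eta T}(1-qu)^{-T}\big)^T.$$
Since $e^{\eta T}\le2$, we have $w(u)\le e^{\eta T+4Tqu}$ whenever $0\le Tqu\le1/2$. Recall that $Tq=\lambda/30$.

Taking $u=1$ gives $1\le w(1)\le1+\xi/T$. Taking $u=15/\lambda$ gives $w(u)\le2e^2<15$, and hence $\sum_{i\ge j}w_i\le\lambda^j$ for $j\ge1$. A variable $S$ with law $\mathsf J^{*T}/w(1)$ therefore satisfies $\rho(\min\{T,S\})\le\Lambda(R,\lambda,T)$.

Let $Y$ be independent of $S$, with law $\check\mu^{\hat\pi}$ completed at zero. Since $\check P\le P$, the choice of $\hat\pi$ gives $\rho(Y)\le\rho^*$. By (8), the executed cost $Z\le T$ has $\mathbb P(Z>z)\le w(1)\,\mathbb P(Y+S>z)$. Concavity of $g$ and subadditivity now give
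$$\rho(Z)\le w(1)\,\rho(\min\{T,Y+S\})\le\rho^*+\Lambda(R,\lambda,T)+\xi.\qquad∎$$

*Proof of Corollary 3.1.* (a) We have $\varepsilon-(1+\gamma)H\ge\gamma\varepsilon/3$, so Theorem 3.1 gives the upper bound.

For the lower bound, let $n$ be the largest integer below $DT^2/(1024\varepsilon^2)$. It is at least $D$. Theorem 3.2 with $\xi=1$ gives excess risk above $2\varepsilon-1\ge\varepsilon$, since $\varepsilon\ge H\ge1$. Fewer samples cannot help.

(b) Theorem 3.2 gives excess risk at least $\kappa\log\frac1{\alpha(n+1)}-2$, which proves the lower bound.

For the upper bound, we first check (2). After any outcome of $(x,a)$, travel back to $x$ and restart the desired policy, stopping at time $T$. Lemma A.2 with $\zeta=0$ gives $\mathbb P(\tau>t)\le De^{-t/\kappa}$. So (2) holds with $R$ the law of $1+\lceil\kappa\log D\rceil+G$.

Fix $\theta\in(0,1/\kappa)$ and let $M=\mathbb Ee^{\theta R_1}<\infty$. If $\lambda M\le1/2$, then
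$$\mathbb P(R_1+\dots+R_N>z)\le e^{-\theta z}\sum_{j\ge1}(\lambda M)^j\le2\lambda Me^{-\theta z}.$$
Hence $\Lambda\le\theta^{-1}(1+\log_+(2\lambda M/\alpha))$. Take $\xi=1$ and $n=\lceil\alpha^{-(1-s')}\rceil$ with $0<s'<s$, so that $\lambda=\alpha^{1-s'-o(1)}$. For $\theta$ close to $1/\kappa$ and small $\alpha$, Theorem 3.3(a) meets the tolerance. Let $s'\uparrow s$. ∎

## E. Proof of Theorem 3.4

### E.1. Upper Bounds

Fix $\xi\in(0,1]$. Then $q$ and $\lambda$ are $O(1/n)$, so their $(k+1)$st powers are $o(\alpha)$. For $\delta_B$-recoverable MDPs, Theorem 3.3(a) gives excess risk at most
$$Bk+T\lambda^{k+1}/\alpha+\xi=Bk+\xi+o(1).$$

Now assume only (3), and put $\Delta=B+\xi$. Below, $C$ denotes constants depending only on $T$, $k$ and $\xi$. Let $F_t(\cdot\,;z)$ be the least probability that the remaining cost exceeds $z$, and let $\check F_t\le F_t$ be its counterpart under $\check P$.

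**From values to tails.** Every possible outcome $(c,y)$ of $(x,a)$ satisfies
$$F_{t+1}(y;z+\Delta-c)\le(T/\xi)\,F_t(x,a;z). \tag{9}$$
This is trivial if $z<0$ or the right side exceeds one. Otherwise, take any $\beta\in(0,1]$ that is at least the right side. Then $v_t(x,a;\beta)\le z+\xi$, so (3) gives $v_{t+1}(y;\beta)\le z+\Delta-c$. A cost exceeds its $\mathrm{CVaR}_\beta$ with probability at most $\beta$, which proves (9).

Next, for $0\le j\le k$,
$$F_t(x,a;z+j\Delta)\le C\big(\check F_t(x,a;z)+q^{j+1}\big). \tag{10}$$
Use induction on $j$, and backward induction on $t$ for each $j$. Expand the left side over outcomes. Familiar outcomes are handled by (6) and the hypothesis at $t+1$, minimized over actions. Surprises contribute at most $q$ when $j=0$. When $j\ge1$, by (9) they contribute at most $q(T/\xi)F_t(x,a;z+(j-1)\Delta)$, and the hypothesis for $j-1$ applies.

Combining (9) and (10) gives, for $1\le j\le k$,
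$$\check F_{t+1}(y;z+j\Delta-c)\le C\big(\check F_t(x,a;z)+q^j\big). \tag{11}$$

**The policy.** Take $\hat\pi$ and $Y$ as in App. D, and let $z_0$ be a minimizer in the CVaR formula for $Y$, as in Sec. 2. Put $z_{i+1}=z_i+(k-i)\Delta$ for $0\le i<k$. Follow $\hat\pi$ until the first surprise. After the $i$th surprise, for $i\le k$, minimize the $\check P$-probability that the total cost exceeds $z_i$.

Let $e_i$ be the true probability of exactly $i$ surprises together with $Z>z_i$. By (6), $e_0\le2\alpha$. Let $A_{t,i}$ be the event of exactly $i$ surprises before time $t$, and let $b_t$ be the cost so far. Summing over the time of surprise $i+1$, and using (6) and (11),
$$e_{i+1}\le Cq\sum_t\mathbb E\Big[\mathbf 1_{A_{t,i}}\big(\check F_t(x_t,a_t;z_i-b_t)+q^{k-i}\big)\Big]\le C\,(qe_i+q^{k+1}).$$
For the last step, $\check F_t(x_t,a_t;z_i-b_t)$ is at most the conditional probability of exceeding $z_i$ with no further surprise, and $\mathbb P(A_{t,i})\le(Tq)^i$.

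More than $k$ surprises occur with probability at most $(Tq)^{k+1}$. Hence the event that some surprise occurs and $Z>z_k$ has probability $o(\alpha)$. It follows that
$$\mathrm{CVaR}_\alpha(Z)\le z_k+\frac{e^{\eta T}}{\alpha}\mathbb E(Y-z_0)_++o(1)\le\rho^*+\Delta\frac{k(k+1)}2+\xi+o(1).$$
Letting $\xi\downarrow0$ gives both upper bounds.

### E.2. Lower Bounds

By scaling costs, we may take $B=1$. Put $M=k(k+1)/2$, $A=8k$ and $p=1/(4Ak^2n)$. Choose an integer $I$ with $s(k+M/I)<1$, and let $u=p^{1/I}$. For small $\alpha$, we have $u\le1/3$ and $p^{k+M/I}/2\ge\alpha$.

**The construction.** The episode starts at $d_k$, and $d_0$ is a free absorbing state. For each $1\le j\le k$:

- At $d_j$ there are $A$ actions of cost zero. Each leads to its own lane of $j-1$ steps, ending at $d_0$.
- One action $\sigma_j$ is *safe*: it always enters its lane, and its lane is free.
- Every other action moves to $y_j$ instead with probability $p$. Each step of its lane costs one independently with probability $p$.
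- At $y_j$, the action *Pay* costs one for $j$ steps and leads to $d_{j-1}$.
- At $y_j$, the action *Gamble* flips a coin with heads probability $u$, once per step. It stops at the first tail or after $I(j-1)+M$ flips, and then leads to $d_0$. Each head after the first $I(j-1)$ costs one.

The size and the required horizon depend only on $s$. The optimal cost from every $d_j$ is zero. The gamble at $y_j$ has mean at most $p^{j-1}u/(1-u)\le p^{j-1}/2$, and costs $M$ with probability $p^{j-1+M/I}$.

**Checking (3).** Steps with a deterministic next state satisfy (3).

Within a gamble, the remaining cost is a nondecreasing $1$-Lipschitz function of the number $X$ of further heads. Given one more head, $X$ is stochastically at most $1+X$. Given a tail, the remaining cost is zero. So (3) holds there too.

It remains to consider an unsafe action $a$ at $d_j$. Its value is at least $1-p$ times the value of its lane. Since $pk\le1$, the lane outcome satisfies (3). For the outcome $y_j$ there are two cases.

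- If $\beta\le p^{j-1}/2$, the lane forces $v(d_j,a;\beta)\ge j-1$, while *Pay* gives $v(y_j;\beta)\le j$.
- If $\beta>p^{j-1}/2$, *Gamble* gives $v(y_j;\beta)\le p^{j-1}/(2\beta)\le1$.

**Every learner pays $M$.** Draw the $\sigma_j$ independently and uniformly. With probability at least $3/4$, the data contain no transition to any $y_j$ and no lane cost. Conditionally on this event, the data are independent of $\sigma$, which remains uniform.

Run the learned policy artificially, answering every action at $d_j$ with $y_j$, until it gambles or reaches $d_0$. Averaged over $\sigma$, it selects a safe action with probability at most $k/A=1/8$. For at least three quarters of the choices of $\sigma$, this probability is at most $1/2$.

Consider an artificial run with no safe action. If it pays at every level, the real environment follows it with probability $p^k$, and the cost is $k+\dots+1=M$. If it gambles at $y_j$, the real environment follows it and charges at least $M$ with probability at least
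$$p^{k-j+1}\cdot p^{j-1+M/I}=p^{k+M/I}.$$
So, with probability at least $9/16$ over $\sigma$ and the data, the learned policy has $\mathbb P(Z\ge M)\ge p^{k+M/I}/2\ge\alpha$. Its excess risk is then at least $M$. Some fixed $\sigma$ attains this probability.

**The linear bound.** Use a single choice among $A$ lanes of $k$ steps. One lane is free, and every step of the others costs one independently with probability $p$. The dynamics are deterministic, so the MDP is $\delta_1$-recoverable. The same argument gives $\mathbb P(Z\ge k)\ge p^k/2\ge\alpha$ with probability at least $9/16$, while $\rho^*=0$. ∎
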